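# Real-Time Power Balancing with One Ramp-Limited Generator and I.I.D. Inputs: The Worst-Case Ramping Gap to a Clairvoyant Is $\min\{1-r,\sqrt r\}\,e^{-\Theta(rW)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramping limits restrict how well a conventional generator can offset renewable fluctuations. For a grid with one such generator, storage, flexible loads, and i.i.d. system states, Sun, Dong, and Liang gave a real-time algorithm whose optimality gap is at most a storage term plus a ramping term proportional to $1-r$, where $r$ is the ramping coefficient. We determine the best possible order of the ramping term, measured against a clairvoyant controller. Without forecasts, we reduce it to order $\min\{1-r,\sqrt r\}$ and keep the storage term unchanged. With exact forecasts of the next $W\ge4\lceil1/r\rceil$ slots, we reduce its order by a further factor $2^{-rW/4}$, while the storage term is multiplied by $4W+1$. These bounds hold for every i.i.d. distribution allowed by the model. They need no statistics, strong convexity, or density assumption. A worst-case lower bound for all controllers matches the ramping term for every $r\in(0,1)$ and $W\ge0$, up to absolute constants in the prefactor and the exponent.

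## I. Introduction

Wind and solar output can change faster than a conventional generator (CG) is able to follow. Storage and flexible loads absorb part of the mismatch. Even so, each CG decision restricts the following ones and must be taken with little knowledge of the future.

Sun, Dong, and Liang [1] study this problem for a grid with one CG and $N$ renewable generators (RGs), each with its own storage. For i.i.d. system states, their main theorem bounds the excess long-run cost of their algorithm over the best causal controller by

$$(1-r)\,g_{\max}\max\{p_{b,\max},C'_{\max}\}+B/V. \tag{1}$$

Here $rg_{\max}$ is the ramping limit, $B$ is a constant, and $V$ can grow linearly with the storage capacity. The first term, which we call the *ramping term*, does not decrease with storage and is largest for slow generators. The conclusion of [1] asks how forecasts could be used and how much they would help. In this paper we improve the ramping term without forecasts, and we answer that question for exact forecasts.

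**Table I. Comparison with existing works**

| Work | Forecast | Setting | Loss per slot from time coupling |
|---|---|---|---|
| [1] | none | hard ramping limit, i.i.d. | $O(1-r)$ |
| [6] | $W$ slots | hard ramping limit, adversarial | at best of order $1/W$ |
| [7] | $W$ slots | quadratic switching cost, strongly convex costs | exponentially small, rate set by conditioning |
| This paper | $W\ge0$ slots | hard ramping limit, i.i.d. | $\min\{1-r,\sqrt r\}e^{-\Theta(rW)}$ |

The storage control in [1] comes from Lyapunov optimization [2], [3]. Later microgrid designs such as [4], [5] likewise dispatch generators through a one-slot problem. Among works on forecasts, the closest is that of Badiei, Li, and Wierman [6], who give worst-case bounds for online convex optimization with ramping constraints. Exponential gains from look-ahead are known for strongly convex costs [7], for linear-quadratic control [8], and under regularity conditions that make sensitivities decay [9], [10]. Such conditions need not hold here, because costs may be linear and the ramping limit may bind for long periods.

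Our contributions are as follows.

- Under the assumptions and information of [1], we replace the factor $1-r$ by $\min\{(1-r)/2,\sqrt{r(1-r)}\}$. The bound holds against a clairvoyant benchmark.
- For i.i.d. states and exact forecasts of $W\ge4\lceil1/r\rceil$ slots, we prove exponential decay in $rW$ with constants that do not depend on the distribution.
- We prove a matching worst-case lower bound against the clairvoyant benchmark. We also show that no uniform exponential bound holds for Markov states.

Several ingredients are borrowed. The queues and the feasibility argument are from [1]–[3], and the use of delayed queues is standard [2]. The proximal step is implicit online gradient descent [11]. Executing part of each plan is related to committed horizon control [12]. We also use the dynamic programming recursion for a ramp-limited unit [13] and the time-reversal duality of random walks [14, Ch. XII]. The main new step expresses the loss from a finite window through the survival probability of an auxiliary walk, and bounds that probability uniformly over all distributions.

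Section II gives the model, Section III the algorithm and its analysis, and Section IV the distributed implementation. Section V concludes. Proofs are in the appendices.

## II. System Model and Problem Statement

### A. System Model

We use the model of [1]. The system state $\mathbf q_t$ of slot $t$ is bounded. It consists of the renewable outputs $a_{i,t}\ge0$, the base load $l_{b,t}$, the flexible load $l_{f,t}\in(0,l_{f,\max}]$, and selling and buying prices with $0\le p_{s,\min}\le p_{s,t}<p_{b,t}\le p_{b,\max}$.

*1) Loads.* The served load $l_{m,t}$ and the unserved fraction $\nu_t=(l_{b,t}+l_{f,t}-l_{m,t})/l_{f,t}$ satisfy, for a given $\alpha\in[0,1]$,

$$l_{b,t}\le l_{m,t}\le l_{b,t}+l_{f,t}, \tag{2}$$

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\nu_t\le\alpha. \tag{3}$$

*2) RGs and storage.* With $x_{i,\min}<0<x_{i,\max}$, the charge $x_{i,t}$ and energy state $s_{i,t}$ of unit $i$ satisfy

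$$x_{i,\min}\le x_{i,t}\le\min\{a_{i,t},x_{i,\max}\}, \tag{4}$$

$$s_{i,t+1}=s_{i,t}+x_{i,t}\in[s_{i,\min},s_{i,\max}]. \tag{5}$$

*3) CG.* Let $r\in(0,1]$. Write $G=g_{\max}$, $R=rG$, and $m=\lceil1/r\rceil$. The output satisfies

$$g_t\in\mathcal G(g_{t-1}),\qquad \mathcal G(g)=[g-R,g+R]\cap[0,G]. \tag{6}$$

*4) External markets.* Power balance requires the net purchase $e_t=l_{m,t}-g_t-\sum_i(a_{i,t}-x_{i,t})$. Simultaneous buying and selling is never useful, so the system cost is

$$w_t=C(g_t)+\max\{p_{b,t}e_t,\,p_{s,t}e_t\}+\sum_iD_i(x_{i,t}).$$

The functions $C$ and $D_i$ are convex and continuously differentiable, with derivatives in $[C'_{\min},C'_{\max}]\subset[0,\infty)$ and $[D'_{i,\min},D'_{i,\max}]$. The initial values $s_{i,0}$ and $g_{-1}$ are fixed and within their limits. Define

$$\Lambda=\max\{p_{b,\max}-C'_{\min},\;C'_{\max}-p_{s,\min}\}. \tag{7}$$

Then $0<\Lambda\le\max\{p_{b,\max},C'_{\max}\}$, the price factor in (1).

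### B. Problem Statement

The problem is

$$\textbf{P1}:\quad\min\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb Ew_t\quad\text{s.t. (2)–(6)}.$$

A controller has *window* $W$ if its actions in slot $t$ depend only on $\mathbf q_0,\dots,\mathbf q_{t+W}$ and on independent randomization. Let $w^{\rm opt}$ be the optimal value with window $0$, which is the benchmark of [1]. Let $w^{\rm cl}$ be the optimal value for a *clairvoyant* controller, which knows the entire state sequence. Since $w^{\rm cl}\le w^{\rm opt}$, an upper bound on the gap to $w^{\rm cl}$ also bounds the gap to $w^{\rm opt}$.

## III. Real-Time Algorithm for Power Balancing

### A. Description of Real-Time Algorithm

As in [1], let $J_0=0$ and $J_{t+1}=\max\{J_t-\alpha,0\}+\nu_t$. Choose

$$0<V\le V_{\max}=\min_i\frac{s_{i,\max}-s_{i,\min}+x_{i,\min}-x_{i,\max}}{p_{b,\max}-p_{s,\min}+D'_{i,\max}-D'_{i,\min}}, \tag{8}$$

and set

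$$\beta_i=V(p_{b,\max}+D'_{i,\max})-x_{i,\min}+s_{i,\min},\qquad B=\tfrac12(1+\alpha^2)+\tfrac12\sum_i\max\{x_{i,\min}^2,x_{i,\max}^2\}.$$

The queues define a price vector $\theta_t$ with components $\theta_{0,t}=J_t/V$ and $\theta_{i,t}=(s_{i,t}-\beta_i)/V$. For $\vartheta\in[0,\infty)\times\mathbb R^N$, the priced cost of output $g$ is

$$f_t(g;\vartheta)=\min\Big\{w_t+\vartheta_0(\nu_t-\alpha)+\sum_i\vartheta_ix_{i,t}\ :\ g_t=g,\ (2),\ (4)\Big\}. \tag{9}$$

The minimand is jointly convex in the actions, and its slope in $g$ lies in $[-\Lambda,\Lambda]$. Hence $f_t$ is convex and $\Lambda$-Lipschitz in $g$. It is also concave in $\vartheta$. The optimal priced cost of slots $a,\dots,b$ is

$$\Phi_a^b(g;\vartheta)=\min\Big\{\sum_{k=a}^bf_k(\gamma_k;\vartheta):\gamma_{a-1}=g,\ \gamma_k\in\mathcal G(\gamma_{k-1})\Big\}, \tag{10}$$

which is zero if $b<a$.

**Algorithm 1.** Fix one of the two modes below. In each slot $t$:

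1. Choose the CG output.
   - *Forecast-free mode.* Let $g_t$ minimize $f_t(g;\theta_t)+\frac\lambda2(g-g_{t-1})^2$ over $\mathcal G(g_{t-1})$. Here $\lambda=\Lambda/R$ if $r<1/5$, and $\lambda=0$ otherwise.
   - *Planning mode, for $W\ge4m$.* If $m$ divides $t$, set $\bar\theta_t=\theta_{\max\{t-W,0\}}$ and compute a schedule attaining $\Phi_t^{t+W}(g_{t-1};\bar\theta_t)$. Use its first $m$ outputs as $g_t,\dots,g_{t+m-1}$.
2. Choose $l_{m,t}$ and the $x_{i,t}$ to attain the minimum defining $f_t(g_t;\theta_t)$.
3. Update the energy states and $J_t$.

Ties are broken by a fixed measurable rule. With $\lambda=0$, the forecast-free mode is the algorithm of [1]. In the planning mode, the delay makes $\bar\theta_t$ independent of the window when the states are i.i.d. Step 2 always uses current prices, which keeps storage within its limits.

**Proposition 1.** *Under (8), both modes satisfy (2)–(6), and $J_t\le Vp_{b,\max}l_{f,\max}+1$ for all $t$.*

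*Proof:* See Appendix A.

### B. Performance Analysis

Let $w_0^*$ and $w_W^*$ be the long-run costs of the forecast-free and planning modes.

**Theorem 1.** *Let the states $\mathbf q_t$ be i.i.d., and let (8) hold.*

*1) Without forecasts,*

$$w_0^*-w^{\rm cl}\le\min\Big\{\frac{1-r}2,\sqrt{r(1-r)}\Big\}G\Lambda+\frac BV. \tag{11}$$

*If $r<1/5$, then also $w_0^*-w^{\rm opt}\le rG\Lambda+B/V$.*

*2) With window $W\ge4\lceil1/r\rceil$,*

$$w_W^*-w^{\rm cl}\le\kappa_WG\Lambda+\frac{(4W+1)B}V,\qquad\kappa_W=\min\{6(1-r),132\sqrt r\}\,2^{-rW/4}. \tag{12}$$

*Proof:* See Appendices B–E.

**Remarks:**

- Part 1 at least halves the ramping term of (1) for every $r$, and the improvement factor is unbounded as $r\to0$.
- For the default simulation parameters of [1], we have $r=0.1$, $G=50$, and $\Lambda=4$. The ramping term falls from $540$ to $60$ against $w^{\rm cl}$, and to $20$ against $w^{\rm opt}$.
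- For fixed $r$ and large $V$, take $W=\lceil4r^{-1}\log_2V\rceil$. The entire gap to the clairvoyant is then $O(\log V/(rV))$, so it vanishes as storage grows without any loosening of the ramping limit.
- Subtracting the right side of (12) from $w_W^*$ gives a lower bound on $w^{\rm opt}$ that can be estimated by simulation. Unlike the lower bound in [1, Theorem 1.2], it accounts for the ramping limit.

The next theorem shows that the ramping terms have the best possible order.

**Theorem 2.** *There are absolute constants $c,c'>0$ with the following property. Fix $r\in(0,1)$, $W\ge0$, $G,\Lambda>0$, and any storage capacities.*

*1) There is an instance with i.i.d. states on which every feasible controller with window $W$, even one that knows the distribution, has long-run cost at least*

$$w^{\rm cl}+c\min\{1-r,\sqrt r\}\,e^{-c'rW}G\Lambda. \tag{13}$$

*2) There is an instance whose states form a finite, irreducible, aperiodic Markov chain on which every such controller has long-run cost at least $w^{\rm cl}+(1-r)G\Lambda/(8(W+m+3))$.*

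*Proof:* See Appendix F.

**Remarks:**

- If $W<4m$, then $rW<8$, and (11) already has the order of (13). Thus, for all $r\in(0,1)$ and $W\ge0$, the best ramping term against the clairvoyant is $\min\{1-r,\sqrt r\}e^{-\Theta(rW)}G\Lambda$, up to absolute constant factors.
- Theorem 2 concerns the gap to $w^{\rm cl}$ only. We do not claim optimality of the bound against $w^{\rm opt}$, of the storage terms, or of the numerical constants.

For small $r$, no sharper analysis of the algorithm of [1] could give (11).

**Proposition 2.** *For any storage capacities satisfying (8), there is an i.i.d. instance on which the algorithm of [1] costs at least $w^{\rm opt}+(1/12-r/2)G\Lambda$.*

*Proof:* See Appendix G.

### C. Discussion on Forecast Errors and Multiple CGs

Suppose that forecast errors change each future cost $f_k(\cdot;\bar\theta_t)$ by at most $\varepsilon$ uniformly. Suppose also that the states after slot $t+W$ are independent of everything observed up to slot $t$. Each plan is then within $2W\varepsilon$ of optimal. Identity (22) below becomes an inequality with this extra term, and (12) grows by at most $2W\varepsilon/m\le2rW\varepsilon$.

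Identical CGs with equal initial outputs can be merged as in [1]. Heterogeneous CGs are not covered, because Appendix D uses the ordering of a scalar output.

## IV. Distributed Implementation of Real-Time Algorithm

The one-slot problem of [1] is separable apart from one balance equation, and it is solved there by the alternating direction method of multipliers [15]. The forecast-free mode changes only the CG cost, which the aggregator holds. Step 2 of the planning mode only fixes the CG output. In both cases the RG updates and messages are those of [1].

The planning problem has the same structure with vectors of length $W+1$. There is one balance equation per slot, and the ramping constraints belong to the aggregator's local feasible set. It is solved once every $m$ slots. As in [1], the performance bounds assume that the convex subproblems are solved exactly.

## V. Conclusion and Future Work

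For one CG and i.i.d. states, we have determined the worst-case ramping gap to a clairvoyant controller for every ramping coefficient and every window of exact forecasts, up to constants in the prefactor and the exponent. It remains open to find the exact exponent, to decide whether the factor $W$ in the storage term is necessary, and to treat heterogeneous CGs.

## Appendix A: Proof of Proposition 1

The argument follows [1]. Constraints (2), (4), and (6) hold by construction. Step 2 minimizes over a box, and the market cost has slopes in $[p_{s,\min},p_{b,\max}]$.

If $s_{i,t}<s_{i,\min}-x_{i,\min}$, then $\theta_{i,t}<-p_{b,\max}-D'_{i,\max}$. The objective is strictly decreasing in $x_{i,t}$, so $x_{i,t}\ge0$. If $s_{i,t}>s_{i,\max}-x_{i,\max}$, then (8) gives $\theta_{i,t}>-p_{s,\min}-D'_{i,\min}$. The objective is strictly increasing, so $x_{i,t}<0$. The lower limit in (5) could be crossed only in the first case and the upper limit only in the second. Hence (5) holds.

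If $J_t>Vp_{b,\max}l_{f,\max}$, the objective is strictly decreasing in $l_{m,t}$, so $\nu_t=0$. Otherwise $J_{t+1}\le J_t+1$. This proves the bound on $J_t$. Constraint (3) follows from $\sum_{t<T}(\nu_t-\alpha)\le J_T$. ∎

## Appendix B: Drift and Benchmark Bounds

Let $M_T(\vartheta)=\min_g\Phi_0^{T-1}(g;\vartheta)$ be the optimal priced cost of the first $T$ slots with a free initial output.

**Lemma 1.** *In either mode, the long-run cost $w^*$ satisfies*

$$w^*\le\frac BV+\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb Ef_t(g_t;\theta_t). \tag{14}$$

*For all $k$, $t$, and $g$,*

$$|f_k(g;\theta_{t+1})-f_k(g;\theta_t)|\le2B/V. \tag{15}$$

*For each fixed $\vartheta$, any feasible control with long-run cost $w$ and outputs $\gamma_t$ satisfies $\limsup_T\frac1T\sum_{t<T}\mathbb Ef_t(\gamma_t;\vartheta)\le w$. In particular,*

$$\limsup_{T\to\infty}\mathbb EM_T(\vartheta)/T\le w^{\rm cl}. \tag{16}$$

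*Proof:* Squaring the queue updates gives

$$\tfrac V2\big(\|\theta_{t+1}\|^2-\|\theta_t\|^2\big)\le\tfrac BV+\theta_{0,t}(\nu_t-\alpha)+\sum_i\theta_{i,t}x_{i,t}=\tfrac BV+f_t(g_t;\theta_t)-w_t.$$

By Proposition 1, $\theta_t$ is bounded, so summation gives (14).

Put $\bar x_i=\max\{|x_{i,\min}|,x_{i,\max}\}$. In one slot, $\theta_{i,t}$ moves by at most $\bar x_i/V$ and $\theta_{0,t}$ by at most $1/V$. Their coefficients in (9) are bounded by $\bar x_i$ and $1$. This gives (15).

Finally, every feasible control satisfies

$$M_T(\vartheta)\le\sum_{t<T}f_t(\gamma_t;\vartheta)\le\sum_{t<T}w_t+\vartheta_0\sum_{t<T}(\nu_t-\alpha)+\sum_i\vartheta_i(s_{i,T}-s_{i,0}).$$

Take expectations and use (3), (5), and $\vartheta_0\ge0$. ∎

## Appendix C: Proof of Theorem 1.1

In the forecast-free mode, $\theta_t$ is independent of $\mathbf q_t$. The first entry of the minimum in (11) applies when $r\ge1/5$, and the second when $r<1/5$.

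*Case $r\ge1/5$.* Put $\eta=\Lambda(G-R)/2$ and

$$\Psi(g)=\begin{cases}\frac\Lambda{2R}(g-G/2)^2,&r\le1/2,\\[2pt]\frac\Lambda2\operatorname{dist}(g,[G-R,R]),&r>1/2.\end{cases}$$

In both cases $\Psi(g+R)-\Psi(g)=\Lambda g-\eta$ for $g\in[0,G-R]$. Also, a move of length $d\le R$ changes $\Psi$ by at most $\eta$. Indeed, for $r\le1/2$ the change is at most $\Lambda d(G-d)/(2R)\le\eta$, and for $r>1/2$ the range of $\Psi$ is $[0,\eta]$.

We claim that

$$f_t(g_t;\theta_t)-\min_{[0,G]}f_t(\cdot;\theta_t)+\Psi(g_t)-\Psi(g_{t-1})\le\eta.$$

This is immediate if $g_t$ is a global minimizer. Otherwise, by convexity, $g_t$ is a full ramp toward the minimizers. After an upward ramp, the excess cost is at most $\Lambda(G-R-g_{t-1})$ and $\Psi$ changes by $\Lambda g_{t-1}-\eta$. After a downward ramp, the excess is at most $\Lambda g_t$ and $\Psi$ changes by $\eta-\Lambda g_t$. Both sums equal $\eta$.

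By (16), $\mathbb E\min f_t(\cdot;\vartheta)\le w^{\rm cl}$ for each fixed $\vartheta$. Condition on $\theta_t$, sum the claim, and apply (14). This gives (11).

*Case $r<1/5$.* Let $\bar f(g;\vartheta)=\mathbb Ef_t(g;\vartheta)$. We first show that, for every $\vartheta$,

$$\min_g\bar f(g;\vartheta)\le w^{\rm cl}+\sqrt{r(1-r)}\,G\Lambda. \tag{17}$$

Fix $\vartheta$ and a minimizer $\gamma$ of $\bar f$. If $\gamma$ is interior, some fixed convex combination of the one-sided derivatives of $f_t$ at $\gamma$ has mean zero. If $\gamma$ is an endpoint, take the available one-sided derivative, whose mean times $g-\gamma$ is nonnegative on $[0,G]$. After centering, we obtain i.i.d. variables $\xi_t$ with $\mathbb E\xi_t=0$, $\mathbb E\xi_t^2\le\Lambda^2$, and

$$f_t(g;\vartheta)\ge f_t(\gamma;\vartheta)+\xi_t(g-\gamma)\quad\text{on }[0,G].$$

Let $\omega=1-2r$, $Z_{-1}=0$, and $Z_t=\omega Z_{t-1}+\xi_t$. Then $\mathbb E|Z_t|\le\Lambda/\sqrt{1-\omega^2}=\Lambda/(2\sqrt{r(1-r)})$. For any ramp-feasible schedule $(\gamma_t)$, put $u_t=\gamma_t-G/2$. We have

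$$\sum_{t<T}\xi_tu_t=\sum_{t<T-1}Z_t(u_t-\omega u_{t+1})+Z_{T-1}u_{T-1},$$

where $|u_t-\omega u_{t+1}|\le\omega R+(1-\omega)G/2=2r(1-r)G$. The remaining terms $\xi_t(G/2-\gamma)$ do not depend on the schedule and have mean zero. Therefore

$$\mathbb EM_T(\vartheta)\ge T\bar f(\gamma;\vartheta)-T\sqrt{r(1-r)}\,G\Lambda-O(1),$$

and (16) gives (17).

The prices $\theta_t$ stay in a compact box $\Theta\subset[0,\infty)\times\mathbb R^N$. The function $\bar f$ is continuous and convex–concave on $[0,G]\times\Theta$, so its minimum over $g$ and maximum over $\vartheta$ commute [16]. Hence there is a single $\gamma^*$ such that $\bar f(\gamma^*;\vartheta)$ is at most the right side of (17) for all $\vartheta\in\Theta$.

Since $f_t$ is $\Lambda$-Lipschitz and $\lambda=\Lambda/R$, the minimizer of the proximal objective over all of $[0,G]$ lies within $R$ of $g_{t-1}$. It therefore equals $g_t$. Strong convexity of that objective yields

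$$f_t(g_t;\theta_t)\le f_t(\gamma^*;\theta_t)+\tfrac\lambda2\big[(\gamma^*-g_{t-1})^2-(\gamma^*-g_t)^2\big].$$

Taking expectations, summing, and applying (14) proves (11).

For a controller with window $0$, the output $\gamma_{t-1}$ is independent of $\mathbf q_t$. Thus

$$\mathbb Ef_t(\gamma_t;\vartheta)\ge\mathbb Ef_t(\gamma_{t-1};\vartheta)-R\Lambda\ge\min_g\bar f(g;\vartheta)-R\Lambda.$$

By Lemma 1, (17) also holds with right side $w^{\rm opt}+R\Lambda$. Repeating the last two paragraphs before this one gives the second assertion. ∎

## Appendix D: An Auxiliary Walk

All functions in this appendix are convex and Lipschitz on $[0,G]$. A prime denotes the right derivative on $[0,G)$. Given $\phi_1,\dots,\phi_n$ and $F$, define

$$H_F(y)=\min\Big\{\sum_{j=1}^n\phi_j(\gamma_j)+F(\gamma_n):\gamma_0=y,\ \gamma_j\in\mathcal G(\gamma_{j-1})\Big\}. \tag{18}$$

The *walk from* $(y,p)\in[0,G)\times\mathbb R$ starts at $y_0=y$, $P_0=p$, and follows

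$$y_j=\begin{cases}y_{j-1}+R,&P_{j-1}\ge0,\\y_{j-1}-R,&P_{j-1}<0,\end{cases}\qquad P_j=P_{j-1}+\phi_j'(y_j).$$

It stops when it *exits*, either at the top ($y_j\ge G$) or at the bottom ($y_j<0$). It *survives $n$ steps* if $y_1,\dots,y_n\in[0,G)$. The walk does not depend on $F$.

**Lemma 2.** *If the walk exits at the top within $n$ steps, then $H_F'(y)+p\ge0$. If it exits at the bottom within $n$ steps, then $H_F'(y)+p<0$.*

*Proof:* Let $\psi$ have minimizer $z$, and let $\hat\psi(y)=\min_{\mathcal G(y)}\psi$. Then $\hat\psi(y)$ equals $\psi(y+R)$ for $y\le z-R$, equals $\psi(z)$ for $|y-z|\le R$, and equals $\psi(y-R)$ for $y\ge z+R$. So $\hat\psi$ is convex, has no larger Lipschitz constant, and satisfies

$$\hat\psi'(y)=\max\{\psi'(y-R),0\}+\min\{\psi'(y+R),0\}. \tag{19}$$

Here we set $\psi'=-\infty$ on $(-\infty,0)$ and $\psi'=+\infty$ on $[G,\infty)$.

For $p\ge0$, (19) shows that $\hat\psi'(y)+p<0$ if and only if $\psi'(y+R)+p<0$. For $p<0$, the same holds with $y-R$ in place of $y+R$.

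Now $H_F=\hat\psi$ for $\psi=\phi_1+\tilde H$, where $\tilde H$ is (18) formed with $\phi_2,\dots,\phi_n$. If the first step exits, the conclusion follows from the conventions on $\psi'$. Otherwise $H_F'(y)+p<0$ if and only if $\tilde H'(y_1)+P_1<0$, and induction applies. ∎

The walk moves on the set $(y+R\mathbb Z)\cap[0,G)=\{z_1<\dots<z_{h+1}\}$, where $h<1/r$. If $h=0$, it exits at once.

**Lemma 3.** *Let the $\phi_j$ be i.i.d. and $\Lambda$-Lipschitz, and let $h\ge1$. The probability $\pi_n(y,p)$ of surviving $n$ steps satisfies*

$$\pi_n(y,p)\le2^{9/4-(n+1)/(4h)}\qquad(n\ge0), \tag{20}$$

$$\int_{\mathbb R}\pi_n(y,p)\,dp\le64\sqrt{3h}\,\Lambda\,2^{-n/(4h)}\qquad(n>3h). \tag{21}$$

*Proof of (20):* The case $n=0$ is trivial. Let edge $v\in\{1,\dots,h\}$ join $z_v$ and $z_{v+1}$.

*Step 1: classifying the edges.* Let $S_0=0,S_1,\dots,S_h$ be the partial sums of $h$ independent copies of $\phi'(z_v)$. Call $v$ *rising* if, with probability at least $1/2$, these sums attain their minimum at some index at most $v-1$.

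The reversed sums $S_h-S_{h-k}$ have the same joint law as the $S_k$. Hence, if $v$ is not rising, then with probability at least $1/2$ the sums attain their maximum at some index at most $h-v$.

Let $v^*$ be the lowest rising edge, with $v^*=h+1$ if there is none. An upward step along an edge $v\ge v^*$ has *type $+$*. A downward step along an edge $v<v^*$ has *type $-$*. On each edge exactly one direction has a type.

The type of step $j$ is determined before $\phi_j$ is drawn. Without changing the law of the walk, we may therefore draw the functions from three independent i.i.d. lists: one for each type and one for all other steps. Split the first two lists into blocks of length $h$.

*Step 2: a good block forces an exit.* Call a block of the $+$ list *good* if the partial sums of its derivatives at $z_{v^*}$ attain their minimum at an index $k\le v^*-1$.

Suppose entry $k+1$ of such a block is used. The walk has then arrived, with $P\ge0$, at a vertex of index at least $v^*+1$. By convexity, derivatives at this and higher vertices are at least those at $z_{v^*}$. So $P$ stays nonnegative, and the walk keeps moving up while using consecutive entries of the block. It needs at most $h-v^*+1\le h-k$ further steps to exit. It therefore exits no later than the step after the block's last entry is used.

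Call a block of the $-$ list *good* if the partial sums of its derivatives at $z_{v^*-1}$ attain their maximum at an index at most $h-v^*+1$. A type $-$ step arrives with $P<0$ at a vertex of index at most $v^*-1$. The same reasoning forces an exit at the bottom.

Let $K_\pm$ be the number of blocks before the first good one in each list, with $K_\pm=0$ if that type cannot occur. Edge $v^*$ is rising and edge $v^*-1$ is not, whenever these edges exist. Step 1 thus gives $\Pr(K_\pm\ge x)\le2^{-x}$ for all real $x$.

*Step 3: counting steps.* Suppose the walk survives $n$ steps. By Step 2, its first $n-1$ steps include at most $h(K_\pm+1)-1$ steps of type $\pm$. On each edge, the numbers of upward and downward crossings differ by at most one. Therefore

$$n-1\le2\big[h(K_++K_-+2)-2\big]+h.$$

It follows that $\max\{K_+,K_-\}\ge(n+1)/(4h)-5/4$. A union bound gives (20).

*Proof of (21):* The function $\mu(z)=\mathbb E\phi'(z)$ is nondecreasing. The process $X_k=\sum_{j\le k}(\phi_j'(y_j)-\mu(y_j))$, with zero increments from the exit onward, is a martingale with conditional variances at most $\Lambda^2$. Let $\varepsilon=\max_{k\le3h}|X_k|$. Doob's inequality gives $\Pr(\varepsilon\ge x)\le3h\Lambda^2/x^2$ for every starting point.

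Assume $\mu(y)\ge0$. The other case is its mirror image, since the argument does not depend on the direction chosen when $P=0$. For a vertex $z$, let $U(z)=\sum_{z_i<z}\max\{\mu(z_i),0\}$, and put $d=p+U(y)$. We claim that survival for $3h+1$ steps implies

$$-\varepsilon\le d\le3\varepsilon.$$

Suppose the walk survives that long. If $d<-\varepsilon$, then along a downward run $P_k\le d+\varepsilon<0$. The walk moves only downward and exits within $h+1$ steps, a contradiction.

If $d>3\varepsilon$, let $z$ be the highest vertex with $z\le y$ and $U(z)<d-\varepsilon$. It exists because $U(z_1)=0$. There are two cases.

- If $z=y$, then $p>\varepsilon$. Since $\mu\ge0$ above $y$, the walk moves only upward and exits, a contradiction.
- If $z<y$, then $U(z+R)\ge d-\varepsilon$, so $\mu(z)\ge(d-\varepsilon)/h>0$. The walk cannot pass below $z$. Indeed, on reaching $z$ it has visited every vertex in $[z,y)$, so $P\ge d-U(z)-\varepsilon>0$. One of the first $h+1$ steps is upward, so $P_{k_0}\ge0$ for some $k_0\le h$. For $2h\le k\le3h$ we then have $P_k\ge h\mu(z)-2\varepsilon\ge d-3\varepsilon>0$. This gives $h+1$ consecutive upward steps, again a contradiction.

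The claim implies

$$\int\pi_{3h+1}(y,p)\,dp\le(1+3)\int_0^\infty\min\{1,3h\Lambda^2/x^2\}\,dx=8\sqrt{3h}\,\Lambda.$$

By the Markov property and (20), the conditional probability of surviving another $n-3h-1$ steps is at most $8\cdot2^{-n/(4h)}$. This proves (21). ∎

## Appendix E: Proof of Theorem 1.2

We first bound the cost of extending a plan by $m$ slots, uniformly over its initial output.

**Lemma 4.** *Fix $\vartheta$ and $W\ge4m$, and let $\Gamma_t=\max_g[\Phi_t^{t+W}(g;\vartheta)-\Phi_t^{t+W-m}(g;\vartheta)]$. For i.i.d. states, $\mathbb E\Gamma_t\le m(w^{\rm cl}+\kappa_WG\Lambda)$.*

*Proof:* We suppress $\vartheta$. Put $n=W+1-m$, so that $n>3m$ and $n>W-1/r$. Apply Appendix D in reversed time, with $\phi_j=f_{t+n-j}$. Then $H_F(y)$ is the least cost of slots $t,\dots,t+n-1$, including a charge $F$ on the output of slot $t$, given output $y$ in slot $t+n$.

The cost of the remaining $m$ slots is $Z(y)=f_{t+n}(y)+\Phi_{t+n+1}^{t+W}(y)$. This function is convex, $m\Lambda$-Lipschitz, and independent of the $\phi_j$. Define

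$$I(F)=\min(H_F+Z)-\min H_F.$$

Every convex Lipschitz $\psi$ satisfies $\min\psi=\psi(0)+\int_0^G\min\{\psi',0\}\,dy$. Hence, with an oriented inner integral,

$$I(F)=Z(0)+\int_0^G\int_0^{Z'(y)}\mathbf 1\{H_F'(y)+p<0\}\,dp\,dy.$$

Let $A_t$ be the area of the set of $(y,p)$, with $p$ between $0$ and $Z'(y)$, whose walk survives $n$ steps. By Lemma 2, the integrand does not depend on $F$ outside this set. So $|I(F)-I(\tilde F)|\le A_t$ for all $F$ and $\tilde F$.

We bound $\mathbb EA_t$ in two ways. Let $y^*$ minimize $Z$. A point of the set with $p>0$ has $y^*\le y<G-R$, and one with $p<0$ has $R\le y<y^*$. These intervals have total length at most $G-R$. Conditioning on $Z$ and applying (20) gives

$$\mathbb EA_t\le m\Lambda(G-R)\,2^{9/4-rn/4}\le6m(1-r)G\Lambda\,2^{-rW/4}.$$

Alternatively, (21) and $m\ge1/r$ give

$$\mathbb EA_t\le64\sqrt{3/r}\,G\Lambda\,2^{-rn/4}\le132\,m\sqrt r\,G\Lambda\,2^{-rW/4}.$$

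Thus $\mathbb EA_t\le m\kappa_WG\Lambda$.

Now take $F(y)=(W+1)\Lambda\operatorname{dist}(y,\mathcal G(g))$. This penalty is exact for both horizons. If a schedule starts at distance $d$ from $\mathcal G(g)$, shift it by $d$ toward that set and clip it to $[0,G]$. This preserves the ramping constraints and adds at most $(W+1)\Lambda d$ to its cost. Hence $I(F)=\Phi_t^{t+W}(g)-\Phi_t^{t+W-m}(g)$.

Next let $\tilde F(y)$ be the least cost of slots $0,\dots,t-1$, with a free start, given output $y$ in slot $t$. Then $I(\tilde F)=M_{t+W+1}-M_{t+W+1-m}$. Consequently,

$$\Gamma_t\le M_{t+W+1}-M_{t+W+1-m}+A_t.$$

The law of $\Gamma_t$ does not depend on $t$. Take expectations, average over $t=0,m,2m,\dots$, and apply (16). ∎

To prove the theorem, let $t$ be a multiple of $m$ and put $Y_t=\Phi_t^{t+W-m}(g_{t-1};\bar\theta_t)$. Optimality of the plan gives

$$\sum_{k=t}^{t+m-1}f_k(g_k;\bar\theta_t)+\Phi_{t+m}^{t+W}(g_{t+m-1};\bar\theta_t)=\Phi_t^{t+W}(g_{t-1};\bar\theta_t). \tag{22}$$

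We change the prices on the left side using (15). Replacing $\bar\theta_t$ by $\theta_k$ in the sum adds at most $m(W+(m-1)/2)\cdot2B/V$. Replacing it by $\bar\theta_{t+m}$ in the second term adds at most $m(W+1-m)\cdot2B/V$ and turns that term into $Y_{t+m}$. Together these changes add at most $4mWB/V$, so

$$\sum_{k=t}^{t+m-1}f_k(g_k;\theta_k)+Y_{t+m}-Y_t\le\max_g\big[\Phi_t^{t+W}(g;\bar\theta_t)-\Phi_t^{t+W-m}(g;\bar\theta_t)\big]+\frac{4mWB}V.$$

The vector $\bar\theta_t$ is deterministic or is determined by actions up to slot $t-W-1$. Those actions use only states up to slot $t-1$. So $\bar\theta_t$ is independent of $\mathbf q_t,\dots,\mathbf q_{t+W}$, and Lemma 4 applies conditionally on it.

The $Y_t$ and the slot costs are bounded. Summing over $t=0,m,2m,\dots$ and applying (14) proves (12). ∎

## Appendix F: Proof of Theorem 2

### 1) Reduction to linear costs

Take $a_{i,t}=0$, $D_i=0$, $\alpha=1$, $l_{b,t}=G$, and

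$$C(g)=2\Lambda g,\qquad p_{s,t}=\Lambda,\qquad p_{b,t}=2\Lambda-\Lambda\sigma_t/4,$$

where $(\sigma_t)$ is stationary with values in $[-2,2]$. These choices agree with (7). Every feasible control satisfies

$$w_t\ge\tfrac\Lambda4\sigma_tg_t+p_{b,t}G+p_{b,t}\sum_ix_{i,t},$$

with equality if $l_{m,t}=G$ and all $x_{i,t}=0$. Since $x_{i,t}\le0$ and storage is finite, the last term has zero time average. It is thus enough to study the costs $f_t(g)=\sigma_tg$. In this appendix, $\Phi$ and $M_T$ refer to these costs.

Fix a horizon $T$ and a controller with window $W$. Define

$$Q_k(y)=\sigma_ky+\Phi_{k+1}^{T-1}(y),\qquad\Delta_k=Q_k(g_k)-\min_{\mathcal G(g_{k-1})}Q_k\ge0.$$

Telescoping gives $\sum_{k<T}\sigma_kg_k\ge M_T+\sum_{k<T}\Delta_k$. A clairvoyant can follow optimal schedules on consecutive intervals of length $T$, using $m$ slots to join each schedule. Its average cost is then at most $(\mathbb EM_T+O(1))/T$. The controller's gap to $w^{\rm cl}$ is therefore at least

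$$\frac\Lambda4\liminf_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\Delta_k. \tag{23}$$

For a fixed $k$, put $S_i=\sigma_k+\dots+\sigma_{k+i-1}$. Consider the walk from $y$ whose $i$th step is upward exactly when $p+S_i\ge0$. If it exits before the horizon, Lemma 2 gives

$$\text{top exit}\ \Rightarrow\ Q_k'(y)\ge-p,\qquad\text{bottom exit}\ \Rightarrow\ Q_k'(y)<-p. \tag{24}$$

Below we ignore a bounded number of indices near $0$ and $T$, which does not affect (23). We also condition on the controller's randomization.

### 2) Fast generators and Markov states

Suppose the input consists of $m$ zeros, then $\sigma_k=1$ and $\sigma_{k+j}=2(-1)^j$ for $1\le j\le n$, and then $m$ zeros. Let $|p|<1$ and $y\in[0,G-R)$. The walk alternates between $y$ and $y+R$. It then exits at the top if $n$ is even and at the bottom if $n$ is odd. By (24), on $[0,G-R)$ we have $Q_k'\ge1$ for even $n$ and $Q_k'\le-1$ for odd $n$.

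The initial zeros give $\sum_{j=k-m}^k\Delta_j=Q_k(g_k)-\min_{[0,G]}Q_k$. This is at least $g_k$ for even $n$, by convexity, and at least $\max\{G-R-g_k,0\}$ for odd $n$. The two bounds sum to at least $G-R$. When choosing $g_k$, the controller cannot distinguish $n=W$ from $n=W+1$.

Let the $\sigma_t$ be i.i.d. uniform on $\{0,1,2,-2\}$. The common part of the two patterns has probability $4^{-(m+W+1)}$, and each completion has conditional probability at least $4^{-(m+1)}$. So (23) is at least

$$\frac{\Lambda(G-R)}{4(m+1)}\,4^{-(W+2m+2)}.$$

This proves part 1 for $r\ge r_0$, where $r_0>0$ is any fixed absolute constant.

For part 2, let the input repeat the following cycle:

- $m$ zeros, the last of which repeats with probability $1/2$ in each slot;
- the alternating pattern, with $n=W$ or $n=W+1$ decided by a fair coin after its first $W+1$ entries.

The position in the cycle is a finite, irreducible, aperiodic Markov chain. Start it in stationarity and encode it in $l_{f,t}$. The mean cycle length is $W+m+5/2$. Each cycle contributes at least $(G-R)/2$ in expectation to the sum in (23), using disjoint slots. This proves part 2.

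### 3) Slow generators

Let $r<r_0$, and let the $\sigma_t$ be i.i.d. uniform on $[-1,1]$. Measure output in units of $R$, so that the ramping limit is $1$ and $G=1/r$. Put

$$\ell=\lfloor G/100\rfloor,\qquad n=\lceil(W+1)/\ell\rceil+101,\qquad\delta=c_1\sqrt\ell/n.$$

The absolute constants $r_0$ and $c_1\le1/4$ are chosen small enough below. In particular, $100\ell\le G<101\ell$.

We use a consequence of Donsker's theorem [17] and the full support of Wiener measure. Fix a compact family of continuous paths starting at zero and a radius $\varepsilon>0$. For all large $\ell$, the partial sums, scaled by $\ell$ in time and $\sqrt\ell$ in space, stay within $\varepsilon$ of any given member with probability bounded below by a positive constant. Uniformity over the family follows from a finite $\varepsilon/2$-net.

*Step 1: steering the future.* Split $S_1,S_2,\dots$ into blocks of length $\ell$. Call a block *positive* if

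- all its values lie in $[-2\sqrt\ell,2\sqrt\ell]$, and its last value lies in $[-\sqrt\ell,\sqrt\ell]$;
- at least $3\ell/4$ of its values exceed $\sqrt\ell/4$;
- at most $\ell/n$ of its values lie in $[-\delta,\delta]$.

Define *negative* blocks symmetrically.

From any starting value in $[-\sqrt\ell,\sqrt\ell]$, the first two conditions have probability at least an absolute constant $2c_0>0$. To see this, use radius $1/5$ around the scaled path that moves linearly to $1/2$ by time $1/4$ and stays there.

A sum of $j$ of our uniform variables has density $O(j^{-1/2})$. The expected number of values in $[-\delta,\delta]$ is therefore $O(\delta\sqrt\ell)=O(c_1\ell/n)$. For small $c_1$, Markov's inequality shows that the third condition fails with probability at most $c_0$. Each type of block thus has conditional probability at least $c_0$.

Let $\zeta_i(p)=\sum_{j\le i}\operatorname{sgn}(p+S_j)$, with $\operatorname{sgn}0=1$, be the displacement of the walk. Let $E$ be the event that each of the first $n$ blocks is positive when $\zeta(0)$ is negative at its start, and is negative otherwise. Then $\Pr(E)\ge c_0^n$.

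On $E$ we have $|\zeta_i(0)|\le2\ell$ for $i\le n\ell$, and at most $\ell$ of these $S_i$ lie in $[-\delta,\delta]$. Hence $|\zeta_i(p)|\le4\ell$ for all $|p|\le\delta$ and $i\le n\ell$.

*Step 2: loss away from the output limits.* Condition on the inputs through slot $k+n\ell-1$. They determine $g_{k-1}$ and $g_k$. Suppose that $E$ holds and $g_{k-1}\in[6\ell,G-6\ell]$.

With probability at least $c_0^{202}$, the next $202$ blocks are all positive. Each moves the walk up by at least $\ell/2$, with a dip of at most $\ell/4$. All walks with $y\in\mathcal G(g_{k-1})$ and $|p|\le\delta$ then exit at the top. By (24), $Q_k'\ge\delta$ on $\mathcal G(g_{k-1})$, so $\Delta_k\ge\delta(g_k-g_{k-1}+1)$.

Likewise, with probability at least $c_0^{202}$ these blocks are all negative, and then $\Delta_k\ge\delta(g_{k-1}+1-g_k)$. The conditional mean of $\Delta_k$ is therefore at least $2\delta c_0^{202}$.

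*Step 3: loss near the output limits.* For $j<k$, put $\Sigma_j=\sigma_j+\dots+\sigma_{k-1}$. Let $E'$ be the event that

- $\Sigma_j\ge4\sqrt\ell$ for all but at most $\ell/2$ indices in $\mathcal I_1=[k-8\ell,k-1]$;
- $\Sigma_j\le-4\sqrt\ell$ for all but at most $\ell/2$ indices in $\mathcal I_2=[k-24\ell,k-8\ell-1]$.

Apply the consequence of Donsker's theorem to the reversed sums. Use radius $1$ around the path that reaches $5$ at time $1/2$, stays there until time $8$, and equals $-5$ from time $8.5$ to time $24$. This gives $\Pr(E')\ge c_2$ for an absolute $c_2>0$. The events $E$ and $E'$ are independent. Suppose that both hold.

For a nonexceptional $j\in\mathcal I_1$, start the walk in slot $j$ with $p=-\sqrt\ell$ and $y\ge24\ell$. It cannot exit at the bottom before slot $k$. Afterwards it moves only upward, because $|S_i|\le2\sqrt\ell$ for $i\le n\ell$ and $n\ell>G$. Thus $Q_j'\ge\sqrt\ell$ on $[24\ell,G)$. Symmetrically, $Q_j'\le-\sqrt\ell$ on $[0,G-24\ell)$ for nonexceptional $j\in\mathcal I_2$.

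If $g_{k-1}>G-6\ell$, then $g_{j-1}>G-14\ell$ for $j\in\mathcal I_1$. For nonexceptional $j$ this gives $\Delta_j\ge\sqrt\ell\,(g_j-g_{j-1}+1)$. The factors in parentheses lie in $[0,2]$ and sum over $\mathcal I_1$ to at least $8\ell-6\ell=2\ell$.

If $g_{k-1}<6\ell$, then $g_{j-1}<30\ell$ for $j\in\mathcal I_2$. For nonexceptional $j$ this gives $\Delta_j\ge\sqrt\ell\,(g_{j-1}+1-g_j)$. These factors lie in $[0,2]$ and sum over $\mathcal I_2$ to at least $16\ell-14\ell=2\ell$.

In either case the exceptional indices account for at most $\ell$ of that sum. Hence $\sum_{j=k-24\ell}^{k-1}\Delta_j\ge\ell^{3/2}$.

*Step 4: conclusion.* Steps 2 and 3 give

$$\mathbb E\Big[\Delta_k+\frac1{24\ell}\sum_{j=k-24\ell}^{k-1}\Delta_j\Big]\ge c_2c_0^n\min\Big\{2\delta c_0^{202},\frac{\sqrt\ell}{24}\Big\}.$$

On summing over $k$, each $\Delta_j$ receives total weight at most $2$. In the original units, (23) is thus at least an absolute constant times $\Lambda R\sqrt\ell\,c_0^n/n$. Finally, $R\sqrt\ell\ge G\sqrt{r/101}$ and $n\le101rW+103$. This proves (13) for $r<r_0$. ∎

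## Appendix G: Proof of Proposition 2

Use the instance of Appendix F.1 with i.i.d. $\sigma_t$, equal to $-2$ with probability $1/3$ and to $1/2$ otherwise. Holding the output at $G$ gives $\sigma_tg_t$ the mean $-G/3$.

When $\sigma_t=1/2$, the function (9) is strictly increasing in $g$. The algorithm of [1] then sets $g_t=\max\{g_{t-1}-R,0\}$. In all other slots $g_t\le g_{t-1}+R$. So $g_t/R$ is dominated by a reflected random walk with upward probability $1/3$, whose long-run mean is $1$. The long-run mean of $\sigma_tg_t$ is therefore at least $-2R$. The gap is at least $\frac\Lambda4(G/3-2R)$, as claimed. ∎
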